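# Convergence to Global Minimizers in Flexible Structure Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superimposing a flexible chain of atoms on another structure, with unknown correspondence, is a nonsmooth and nonconvex problem. Andreani, Martínez, Martínez and Yano proved that their Gauss-Newton method drives an active gradient to zero. We show that a suitable choice of the new iterate gives convergence to the global minimum. For data scaled to unit size, the least mean squared deviation is reached within $\varepsilon$ in $\varepsilon^{-3}$ exact arithmetic operations, times a polynomial of fixed degree in the number of atoms. The number of internal rotations is arbitrary. If no two consecutive rotation axes lie on the same line, the exponent drops to $5/2$, up to logarithms and a factor polynomial in the number of atoms and in the inverse separation of the axes. Under the Strong Exponential Time Hypothesis, no smaller exponent is possible with such a factor.

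**Key words:** Flexible alignment, Order-Value Optimization, Global optimization, Dynamic programming, Complexity.

## 1 Introduction

This paper deals with the superposition of a chain $A$ of $n_A$ atoms on a structure $B$ of $n_B$ atoms. The chain may be translated, rotated, and twisted around $n_{ax}$ of its bonds. A movement is judged by the merit function $f$ of [3], the sum of the $n_{guess}$ smallest squared distances from the moved atoms to $B$. A method for minimizing $f$ may offer three kinds of guarantee:

1. Its limit points are critical.
2. Its limit points are global minimizers, at a cost exponential in $n_{ax}$.
3. Its limit points are global minimizers, and the cost of accuracy $\varepsilon$ is a polynomial of fixed degree in $n_A$, $n_B$ and $1/\varepsilon$.

We obtain a guarantee of the third kind and study the best exponent of $1/\varepsilon$.

### 1.1 Convergence to Critical Points

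The function $f$ is the minimum of smooth functions $f_i$. The main theorem of [3] (Theorem 5 there) states that the Gauss-Newton algorithm **GN** satisfies $\|\nabla f_{i(x^k)}(x^k)\|\to0$, where $i(x^k)$ is an active index. Later work obtained criticality for all active indices [4] and second-order criticality [2]. Directional stationarity for related nonsmooth problems is treated in [12, 14, 17]. All these conclusions are local. The distinction matters in practice: in one example of [3], ten thousand random starts missed the best superposition.

### 1.2 Global Methods

Kolodny and Linial [16] search a grid of rigid movements, and Go-ICP [19] uses branch and bound. Dym and Kovalsky [9] exploit the quadratic behavior of a minimum of smooth functions near a global minimizer. They need $O(\varepsilon^{-d/2})$ evaluations for $d$ variables, and a logarithmic number on nondegenerate instances, with a constant that depends on the instance. Here their worst-case exponent is $3+n_{ax}/2$.

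Dynamic programming is the usual way to exploit a chain. It is used for discretized articulated models in [11] and for chaining protein fragments in [20], with other objective functions. Bienstock and Muñoz [6] approximate polynomial programs of treewidth $\omega$ with exponent $\omega+1$, allowing small violations of the constraints. Some problems on chains with fixed bond angles are NP-hard [18]. These results make a fixed exponent plausible, but do not identify it.

### 1.3 Results

Let the data be scaled to unit size, and let $\varepsilon$ be the error allowed in $f/n_{guess}$. Theorem 7 gives a version of **GN** whose limit points are global minimizers and whose active gradients all vanish at a linear rate. Besides $O(\log(2/\varepsilon))$ ordinary iterations, it uses
$$O\big(n_An_B(n_{ax}+1)^6\,\varepsilon^{-3}\big)$$
operations. If consecutive axes have separation $\kappa>0$, as defined in Section 4, a variant uses
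$$(n_An_B/\kappa)^{O(1)}\,\varepsilon^{-5/2}\log^{13}(2/\varepsilon)$$
operations. By Theorem 9, a bound of this form with exponent below $5/2$ would refute the Strong Exponential Time Hypothesis (SETH) [15] for the same model of computation.

Several tools are borrowed. Inequality (2) is Glaeser's [13]. Section 4 merges arcs of doubling length, as in Brady's fast Radon transform [7]. It also thins a family of functions by sampling position and gradient together, as in Dudley's approximation of convex bodies [8]. Section 6 uses Behrend's codes [5] as Abboud, Bringmann, Hermelin and Shabtay did for Subset Sum [1].

Section 2 describes the model. Sections 3 and 4 give the algorithms with exponents $3$ and $5/2$. Section 5 contains the convergence theorem, Section 6 the lower bound, and Section 7 the conclusions.

**Notation.**

$\|\cdot\|$ is the Euclidean or spectral norm.

A *rigid motion*, or *pose*, is a map $g(y)=Ry+t$ with $R\in SO(3)$. Its size is $|g|=\|R-I\|+\|t\|$.

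Upper bounds refer to exact real arithmetic. Evaluating an elementary function, solving an algebraic system of bounded size and degree, locating a point in a grid and accessing a table each count as one operation.

## 2 Mathematical Formulation

Write $q=n_{guess}\le\min\{n_A,n_B\}$. Axis $j$ passes through the distinct points $A_{iax(j)}$ and $A_{iax(j)+1}$ and has unit direction $v_j$. The axes are numbered along the chain. A movement $x$ consists of three rotations around the coordinate axes, a rotation around each internal axis of the atoms that follow it, and a translation.

A *correspondence* gives partners in $B$, with repetitions allowed, to exactly $q$ atoms of $A$. Let $f_i(x)$ be the sum of the squared distances between the moved atoms and their partners under the $i$-th correspondence. Then $f=\min_if_i$ [3, Theorem 1]. After translations and a change of scale, we assume that
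$$A_1=B_1=0,\qquad \sum_i\|A_{i+1}-A_i\|\le1,\qquad \|B_l\|\le1\ \text{ for all }l. \tag{1}$$
The moved chain always has diameter at most 1. The minimum $f^*$ is attained, and $f^*\le f(0)\le q$. At a minimizer, the matched atoms and their partners have the same centroid, so all atoms have norm at most 2.

Let $p=\max\{1,n_{ax}\}$. If $n_{ax}=0$, we add a dummy axis through the last atom, which moves nothing. Cutting the chain after the atoms $iax(j)+1$ gives rigid *pieces* $S_0,\dots,S_p$. A movement gives them poses with $g_j=g_{j-1}\rho_j(\theta_j)$, where $\rho_j$ is the rotation around the original axis $j$. The *placement* of axis $j$ by a pose $g$ is
$$s_j(g)=\big(g(A_{iax(j)}),Rv_j\big)\in\mathbb R^3\times\mathbb S^2.$$
Poses $g_0,\dots,g_p$ come from a movement if and only if $s_j(g_{j-1})=s_j(g_j)$ for all $j$.

An *alignment* $X$ is such a sequence of poses together with a correspondence. Its *cost* $F(X)$ is its sum of squared distances divided by $q$. Its *excess* is
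$$e(X)=\sqrt{F(X)-f^*/q}.$$

A *tail* at axis $j$ consists of compatible poses for $S_j,\dots,S_p$ and partners for some of their atoms. A *head* is the same for $S_0,\dots,S_{j-1}$. Each has a cost, a placement of axis $j$, and a *count* of matched atoms. A head and a tail form an alignment when their placements agree and their counts add up to $q$.

For any of these objects $Y$, we write $uY$ for the result of moving its atoms by the rigid motion $u$ while keeping their partners. The *wrench* $w(Y)\in\mathbb R^6$ is the gradient of $u\mapsto F(uY)$ at the identity. Costs and wrenches add when a head and a tail are joined.

All objects in Sections 2–4 lie in a fixed ball, and the constants in $O(\cdot)$ there are absolute.

**Theorem 1.** *A rigid motion $u$ changes $e(X)$ by $O(|u|)$. Changing an internal angle by $\theta$ changes $e(X)$ by $O(|\theta|)$. Moreover, $w(X)$ and the derivatives of $F$ with respect to the internal angles are $O(e(X))$.*

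*Proof.* Suppose that $\psi\ge0$ and $\psi''\le2C$ on $\mathbb R$. Then $0\le\psi(s)+r\psi'(s)+Cr^2$ for all $r$, so
$$|\psi'|\le2\sqrt{C\psi}. \tag{2}$$
Hence $\sqrt\psi$ is Lipschitz with constant $\sqrt C$.

We apply this to $\psi=F-f^*/q$. Along a translation of unit speed, $\psi''=2$. If $y$ turns around a line $\mathcal L$, then throughout the rotation
$$\frac{d^2}{d\theta^2}\|y-B_l\|^2\le2\operatorname{dist}(y,\mathcal L)\operatorname{dist}(B_l,\mathcal L). \tag{3}$$
The right side is constant, and it is $O(1)$ if $\mathcal L$ contains an atom or the origin. Finally, $u$ is a rotation by an angle $O(|u|)$ around a line through the origin, followed by a translation of length at most $|u|$. □

For a tail $Y$, let $e(Y)$ be the infimum of $e(X)$ over the alignments that contain $Y$. Fix an optimal alignment $X^*$, with poses $g_j^*$. Axis $j$ splits it into a head $H_j^*$ and a tail $Y_j^*$, with placement $s_j^*$.

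**Theorem 2.** *Let $Y$ and $Y'$ be tails at axis $j$.*

*(a) $e(uY)\le e(Y)+O(|u|)$.*

*(b) If $Y$ and $Y'$ have the same placement and count, and $F(Y')\le F(Y)$, then $e(Y')\le e(Y)$.*

*(c) If $Y$ has the placement and count of $Y_j^*$, then $e(Y)^2=e(H_j^*\cup Y)^2=F(Y)-F(Y_j^*)$.*

*Proof.* For (a), apply Theorem 1 to every alignment containing $Y$. In (b), the same heads fit both tails. In (c), $H_j^*$ is a cheapest fitting head, because $X^*$ is optimal. □

## 3 Dynamic-Programming Algorithm

For small $h>0$, fix a regular grid of $O(h^{-5})$ placements, called the *stations of mesh $h$*, such that every placement $(z,v)$ with $\|z\|\le4$ is within $h$ of a station. One may take $z$ in a cubic grid and $v$ in the radial projection of a grid on the surface of a cube.

The *transport* from $(z,v)$ to a nearby placement $(z',v')$ is the map $y\mapsto z'+R(y-z)$, where $R$ is the smallest rotation taking $v$ to $v'$. Its size is of the order of the distance between the placements.

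Table $j$ holds at most one tail at axis $j$ for each station and each count up to $q$. To *offer* a tail to a station, we transport it there and store it, unless a tail with the same count and no greater cost is already stored.

Let $\mathcal G_j(s)$ consist of $O(1/h)$ poses $g$ with $s_j(g)=s$, spaced by angles at most $h$. Below, $C_0,C_1,C_2$ are sufficiently large absolute constants.

**Algorithm SWEEP**

**Step 1.** For each station $s$, each $g\in\mathcal G_p(s)$ and each count, offer to $s$, in table $p$, the cheapest tail formed by $S_p$ in pose $g$.

**Step 2.** For $j=p-1,\dots,0$, each station $s$, each $g\in\mathcal G_{j+1}(s)$ and each count, find the cheapest union of $S_j$ in pose $g$ with a tail stored at $s$ in table $j+1$. If $j\ge1$, offer it in table $j$ to all stations within $C_0h$ of $s_j(g)$.

**Step 3.** Return the cheapest union with count $q$ found for $j=0$.

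**Remark 1.** A tail is stored as a pointer to the tail from which it was made, together with the change made. We also keep its count and the sums of $y$, $y'$, $y(y')^T$, $\|y\|^2$ and $\|y'\|^2$ over its matched atoms $y$ and their partners $y'$. These determine the cost and the wrench, and they are updated under a rigid motion in $O(1)$ operations. Every stored object is an exactly feasible part of the chain.

We say that table $j$ has *accuracy* $\eta$ if the station nearest to $s_j^*$ holds a tail with the count of $Y_j^*$ and excess at most $\eta$.

**Theorem 3.** *Let $0<\varepsilon\le1$, and let $h$ be a sufficiently small constant multiple of $\sqrt\varepsilon/p$. Then Algorithm* **SWEEP** *finds $x$ with $f(x)\le f^*+q\varepsilon$ in $O(n_An_Bp^6\varepsilon^{-3})$ operations.*

*Proof.* Transporting $Y_p^*$ to the nearest station and rounding its angle is a motion of size $O(h)$. By Theorem 2(a,b), table $p$ has accuracy $O(h)$.

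Suppose that table $j+1$ has accuracy $\eta$, attained by $Y$ at the station $s$. In the same way, there is $g\in\mathcal G_{j+1}(s)$ such that $u=g_j^*g^{-1}$ has size $O(h)$. Let $Z$ be the union of $Y$ with $S_j$ in pose $g$, with the partners that $X^*$ gives to $S_j$. Then $uZ$ is $Y_j^*$ with $Y_{j+1}^*$ replaced by $uY$, where $Y_0^*=X^*$. By Theorem 2(c), $e(uZ)=e(uY)$. Therefore $e(Z)\le\eta+O(h)$.

The union found at Step 2 is no costlier than $Z$. If $j\ge1$, it is offered to the station nearest to $s_j^*$, because $s_j(g)=s_j^*+O(h)$. So table $j$ has accuracy $\eta+O(h)$. By induction, the output has excess $O(ph)\le\sqrt\varepsilon$.

For a fixed $g$, add the atoms of $S_j$ one at a time. Each is either left unmatched or matched to its nearest neighbor in $B$, and we keep the cheapest result for each count. This takes $O((\#S_j+1)n_B)$ operations, since $q\le n_B$. There are $O(h^{-6})$ poses for each $j$. □

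## 4 Accelerated Algorithm

The tables have $O(h^{-5})$ stations, but **SWEEP** tries $O(1/h)$ angles at each one. We now remove this factor.

The generator of $\rho_j$ is the vector $\omega_j=(v_j,A_{iax(j)}\times v_j)\in\mathbb R^6$. The *separation* $\kappa$ is the minimum of 1 and the singular values of the $6\times2$ matrices $[\omega_j\ \omega_{j+1}]$. It is positive exactly when no two consecutive axes lie on the same line, which we assume in this section. We write $a\lesssim a'$ if $a\le C\kappa^{-C}a'$ for an absolute constant $C$.

### 4.1 Fixing the Partners

Differences of the numbers $\|g(A_i)-B_l\|^2$ are affine functions of $(R,t,R^Tt)\in\mathbb R^{15}$. For fixed $d\ge2$, the faces of an arrangement of $N$ hyperplanes in $\mathbb R^d$ can be listed in $O(N^d)$ operations [10]. On each face, the order of the distances is fixed. So we can compute in polynomial time, for each piece, a list of choices of partners that contains a cheapest choice for every pose and count. We may assume that $X^*$ uses listed choices.

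With fixed partners, the cost of a piece turning around a station has the form $\alpha+\lambda\cos(\varphi-\varphi_0)$, and is minimized in $O(1)$ operations. Hence a table $p$ of accuracy $O(h)$, and the cheapest completion of every tail in table 1, take $h^{-5}(n_An_B)^{O(1)}$ operations.

It remains to compute table $j$ from table $j+1$ for $1\le j<p$. The procedure below is run for each listed choice on $S_j$ and each count in table $j+1$. The error analysis refers to the run that agrees with $X^*$. Write $\rho=\rho_j$ and $\sigma=\rho_{j+1}$.

### 4.2 Items

A *configuration* $Z=(Y,g)$ is a tail $Y$ at axis $j+1$ joined to $S_j$ in a compatible pose $g$. It is a tail at axis $j$. We call it *$\eta$-good* if $s_j(g)=s_j^*$ and $e(Z)\le\eta$.

Put $Z(\varphi)=(Y,g\sigma(\varphi))$. The *torque* $\tau(\varphi)$ is the derivative of the cost when all of $Z(\varphi)$ turns around its axis $j$. It has the form
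$$\tau(\varphi)=\alpha+\lambda\cos(\varphi-\varphi_0),\qquad\lambda\ge0. \tag{4}$$
Indeed, $Y$ contributes the product of $w(Y)$ with the generator of a line that turns around a fixed axis. The contribution of $S_j$, computed in the frame of that piece, is affine in the points $\sigma(-\varphi)g^{-1}(B_l)$. We call $\lambda$ the *amplitude*.

We use parameters $\ell_{max}\le1$, $L\ge1$ and $K\ge1$, which will be fixed in this order, with $1/\ell_{max},L,K\lesssim1$. Let $0<h\le b\le\ell_{max}/K$. The *levels* are the numbers $\ell=Kb,2Kb,4Kb,\dots$

An *item* is a pair $(Z,I)$, where $I$ is an interval of length $|I|\le2\pi$. It *covers* the configurations $uZ(\varphi)$ with $|u|\le Kb$ and $\varphi\in I$. If $uZ(\varphi)$ is $b$-good, its torque is $O(b)$ by Theorems 1 and 2(c), so
$$|\tau(\varphi)|\le C_1Kb. \tag{5}$$

To *file* an item, replace it by the at most three items whose intervals make up the part of $I$ where (5) holds. This loses no $b$-good configuration. For each new item, let $\mu$ be the maximum of $|\tau'|$ on its interval. Assign the item to the least level $\ell$, above the level being processed if there is one, such that
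$$\mu^2\le\ell(\ell+\lambda). \tag{6}$$
The item is *final* if $\ell>\ell_{max}$.

### 4.3 Local Coordinates

Choose four orthonormal generators orthogonal to $\omega_j$ and $\omega_{j+1}$. For $\xi\in\mathbb R^4$, let $\Xi$ be the $4\times4$ matrix of the corresponding linear combination, and let $E(\xi)=(I-\Xi/2)^{-1}(I+\Xi/2)$, which is a rigid motion.

Given a station $s$ of mesh $\ell\le\ell_{max}$, fix a pose $\bar g$ with $s_{j+1}(\bar g)=s$ and define
$$G(\xi,\theta,\varphi)=\bar g\,\sigma(\varphi)E(\xi)\rho(\theta),\qquad U(\xi,\theta,\varphi)=G(\xi,\theta,\varphi)\,\sigma(-\varphi)\bar g^{-1}.$$
Since $U(0,0,\varphi)$ is the identity,
$$\|\partial_\varphi U\|=O(\|\xi\|+|\theta|). \tag{7}$$

At $(0,0,\varphi)$, the differential of $G$ has an inverse of norm $O(1/\kappa)$, and the second derivatives of $G$ are bounded. For $\ell_{max}$ small enough, the inverse function theorem gives the following.

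- **(P1)** A pose that places axis $j+1$ within $O(\ell)$ of $s$ equals $G(\xi,\theta,\varphi)$ for some $\|\xi\|+|\theta|\lesssim\ell$ and $\varphi\in[0,2\pi)$.
- **(P2)** For such $\xi,\theta$ and any $\varphi$, a pose at distance $\lesssim h$ from $G(\xi,\theta,\varphi)$ has coordinates at distance $\lesssim h$ from $(\xi,\theta,\varphi)$.

A configuration whose pose has coordinates $(\xi_1,\theta_1,\varphi_1)$ equals $U(\xi_1,\theta_1,\varphi_1)(Y',\bar g\sigma(\varphi_1))$ for a tail $Y'$ placed at $s$. Its *family* is
$$M(\xi,\varphi)=U(\xi,\theta_1,\varphi)\,\big(Y',\bar g\sigma(\varphi)\big).$$
The pose of $M(\xi,\varphi)$ is $G(\xi,\theta_1,\varphi)$, whose placement of axis $j$ does not depend on $\theta_1$. Thus members of different families with the same $(\xi,\varphi)$ fit the same heads.

### 4.4 Merging

**Algorithm MERGE**

**Step 1.** For each tail $Y$ of the chosen count in table $j+1$, take any compatible pose $g$ and file $((Y,g),[0,2\pi])$.

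**Step 2.** Process the levels $\ell\le\ell_{max}$ in increasing order. Group the items of level $\ell$ by the station $s$ of mesh $\ell$ nearest to their placement of axis $j+1$, dropping those farther than $\ell$ from it. For each group, execute Steps 3–5.

**Step 3.** Transport copies of the tails $Y$ to $s$, and let $Y_0$ be the cheapest. Drop each item whose copy has a wrench farther than $C_2\ell$ from $w(Y_0)$. Let $M_0$, $\tau_0$ and $\lambda_0$ be the family, torque and amplitude of $(Y_0,\bar g)$. Put $m=\sqrt{\ell(\ell+\lambda_0)}$.

**Step 4.** For each remaining item $(Z,I)$, form the *samples* $uZ(\varphi)$, with $u$ in a grid of mesh $h$ in $\{|u|\le Kb\}$ and $\varphi$ in a grid of mesh $h/m$ in $I$. For a sample with coordinates $(\xi_1,\theta_1,\varphi_1)$ and family $M$, put
$$y=(\xi,m\varphi),\qquad y_1=(\xi_1,m\varphi_1),\qquad \Phi(y)=F(M(\xi,\varphi))-F(M_0(\xi,\varphi)).$$
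Its *key* is a point $\zeta\in h\mathbb Z^5$ nearest to $y_1-\nabla\Phi(y_1)/(2L)$. Its *score* is $\Phi(y_1)-L\|y_1-\zeta\|^2$.

**Step 5.** For each key, take a sample $Z$ of least score and file $(Z,[-Kb/m,Kb/m])$.

**Step 6.** After the last level, sample every final item with mesh $h$ in both $u$ and $\varphi$. Offer each sample, in table $j$, to the stations within $C_0h$ of its placement of axis $j$.

**Theorem 4.** *One can choose $L\lesssim1$, independently of $K$, so that every sample at Step 4 satisfies $\|\nabla^2\Phi\|\le L$ for $\|\xi\|\lesssim\ell$ and all $\varphi$. The number of operations of Algorithm* **MERGE** *is $\lesssim h^{-5}(b/h)^7\log(2/b)$.*

*Proof.* For a tail $Y$ placed at $s$, put
$$\Psi_Y(\xi,\theta,\varphi)=F\big(U(\xi,\theta,\varphi)(Y,\bar g\sigma(\varphi))\big).$$
Its derivatives up to order four are bounded, and $\tau_0(\varphi)=\partial_\theta\Psi_{Y_0}(0,0,\varphi)$.

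Since $Kb\le\ell$, the tail $Y'$ of a sample differs from the copy used at Step 3 by a motion of size $\lesssim\ell$. Hence
$$\|w(Y')-w(Y_0)\|\lesssim\ell. \tag{8}$$
Consider
$$\Gamma(\xi,\theta,\varphi)=\Psi_{Y'}(\xi,\theta,\varphi)-\Psi_{Y_0}(\xi,0,\varphi)-\theta\tau_0(\varphi).$$
At $(\xi,\theta)=0$, its value $F(Y')-F(Y_0)$ does not depend on $\varphi$. Its gradient in $(\xi,\theta)$ there is $w(Y')-w(Y_0)$ multiplied by the Jacobian of $U$. By (8), this gradient and its first two $\varphi$-derivatives are $\lesssim\ell$. For $\|\xi\|+|\theta|\lesssim\ell$, Taylor's formula gives
$$\|\partial_\xi^a\partial_\varphi^c\Gamma\|\lesssim\ell^{2-a}\qquad(1\le a+c\le2). \tag{9}$$
Now $\Phi=\Gamma(\xi,\theta_1,\varphi)+\theta_1\tau_0(\varphi)$, with $\ell\le m$ and $|\theta_1\tau_0''|\lesssim\ell\lambda_0\le m^2$. So the Hessian in $y$ is $\lesssim1$. No constant so far depends on $K$, and this fixes $L$.

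Next we count keys. By (8) and (P1), the torques of the item and of its samples differ from suitable shifts of $\tau_0$ by $\lesssim\ell$, uniformly in $\varphi$. By (4), the same holds for derivatives and amplitudes. Together with (6), this gives
$$m^2\lesssim\ell(\ell+\lambda)\lesssim m^2,\qquad|\tau_0'(\varphi_1)|\lesssim m. \tag{10}$$
From (9) and (10), $\|\nabla\Phi(y_1)\|\lesssim\ell$. Also by (10), $\varphi_1$ lies in one of three intervals, determined by the group, of length $\lesssim\min\{1,m/\lambda_0\}$. Since $m\min\{1,m/\lambda_0\}\le2\ell$, the keys of a group lie in three boxes with sides $\lesssim\ell$. There are $O(\ell^{-5})$ groups, each with $\lesssim(\ell/h)^5$ keys. Each level therefore creates $\lesssim h^{-5}$ items.

Finally we count samples. On a filed interval, the oscillation of $\tau$ is $\lesssim b$, and it is at least $\lambda(1-\cos(|I|/2))$. So $\lambda|I|^2\lesssim b$. The mean value theorem and $|\tau''|\le\lambda$ then give $\mu|I|\lesssim b$. We claim that an item assigned to level $\ell$ satisfies
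$$|I|^2\,\ell(\ell+\lambda)\lesssim b^2. \tag{11}$$
There are three cases.

- If $\ell$ was not the first level allowed, then $\mu^2>\ell(\ell+\lambda)/4$, and we use $\mu|I|\lesssim b$.
- If $\ell=Kb$, we use $\lambda|I|^2\lesssim b$ and $|I|\le2\pi$.
- Otherwise the item was created at level $\ell/2$, and we use $|I|\le2Kb/m$ and (10) at that level.

By (10) and (11), $|I|\lesssim b/m$ at Step 4. For final items, $|I|\lesssim b/\ell_{max}\lesssim b$. Thus each item has $\lesssim(b/h)^7$ samples. Each item is processed once, and at most $\log_2(2/b)$ levels are processed. □

**Theorem 5.** *For a suitable $K\lesssim1$, the following holds. If an item of level $\ell\le\ell_{max}$ covers an $\eta$-good configuration with $\eta\le b$, then an item passed to filing at Step 5 covers an $\eta'$-good configuration, where $\eta'-\eta\lesssim h$.*

*Proof.* Let $\hat Z=\hat uZ(\hat\varphi)$ be the good configuration. Its atoms have norm at most 3, so the item survives Step 2.

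Move the alignment $H_j^*\cup\hat Z$ by $\hat u^{-1}$ and then by the transport of Step 3. The result has excess $O(\ell)$. Replacing its tail at axis $j+1$ by $Y_0$ does not increase its cost. By Theorem 1, both alignments have wrench $O(\ell)$. They share their head, so the wrenches of their tails differ by $O(\ell)$. The item survives Step 3.

Take a sample $uZ(\varphi)$ such that $|\hat uu^{-1}|=O(h)$ and $\delta=\hat\varphi-\varphi$ satisfies $|\delta|\le h/m$. Let it have coordinates $(\xi_1,\theta_1,\varphi_1)$, family $M_1$ and function $\Phi_1$. Then
$$\hat Z=\hat uu^{-1}\,U(\xi_1,\theta_1,\varphi_1)\big(Y',\bar g\sigma(\varphi_1+\delta)\big).$$
By (7) and $\ell\le m$, this differs from $M_1(\xi_1,\varphi_1+\delta)$ by a rigid motion of size $\lesssim h$. By (P2), the pose of $\hat Z$ has coordinates $(\xi^*,\theta^*,\varphi^*)$ at distance $\lesssim h$ from $(\xi_1,\theta_1,\varphi_1+\delta)$. Put $y^*=(\xi^*,m\varphi^*)$. Since $m=O(1)$, we have $\|y^*-y_1\|\lesssim h$.

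Every family places axis $j$ at $s_j^*$ when evaluated at $(\xi^*,\varphi^*)$. The configuration $Z_1=M_1(\xi^*,\varphi^*)$ is obtained from $\hat Z$ by changing the angles at axes $j$ and $j+1$ by $|\theta_1-\theta^*|$ and $|\varphi^*-\varphi_1-\delta|$. By Theorems 1 and 2(c), $e(Z_1)-\eta\lesssim h$.

Let the subscript 2 refer to the sample selected for the key $\zeta$ of our sample, and put $Z_2=M_2(\xi^*,\varphi^*)$. For $i=1,2$, consider $\Phi_i(y)-L\|y-\zeta\|^2$. At $y_i$, its value is the score and its gradient has norm at most $3Lh$. Its Hessian lies between $-3LI$ and $-LI$. Hence
$$\Phi_1(y^*)-L\|y^*-\zeta\|^2\ge\text{score}_1-3Lh\|y^*-y_1\|-\tfrac32L\|y^*-y_1\|^2,$$
$$\Phi_2(y^*)-L\|y^*-\zeta\|^2\le\text{score}_2+9Lh^2-\tfrac14L\|y^*-y_2\|^2.$$
By Theorem 2(c), $\Phi_2(y^*)-\Phi_1(y^*)=e(Z_2)^2-e(Z_1)^2$. Subtracting, and using $\text{score}_2\le\text{score}_1$, we obtain
$$e(Z_2)^2-e(Z_1)^2+\tfrac14L\|y^*-y_2\|^2\lesssim h^2.$$
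Thus $e(Z_2)-\eta\lesssim h$ and $\|y^*-y_2\|\lesssim b$.

Now $Z_2$ is obtained from the selected sample by turning $S_j$ through the angle $\varphi^*-\varphi_2$ and then applying $U(\xi^*,\theta_2,\varphi^*)U(\xi_2,\theta_2,\varphi_2)^{-1}$. The angle is $\lesssim b/m$ in absolute value. By (7), the motion has size $\lesssim b$. These constants do not depend on $K$, which entered only through $Kb\le\ell$. If $K$ exceeds them, the new item covers $Z_2$. □

**Theorem 6.** *If $\kappa>0$ and $0<\varepsilon\le1$, a movement with $f(x)\le f^*+q\varepsilon$ can be found in $(n_An_B/\kappa)^{O(1)}\varepsilon^{-5/2}\log^{13}(2/\varepsilon)$ operations.*

*Proof.* Put $b=\min\{\sqrt\varepsilon,\ell_{max}/K\}$ and $h=b/(K'p\log(2/b))$. Treat the two end pieces as in Section 4.1 and the others by **MERGE**.

Suppose that table $j+1$ has accuracy $\eta$, attained by $Y$. Transport $Y$ to $s_{j+1}^*$ and join it to $S_j$ in pose $g_j^*$. By Theorem 2, the result is $(\eta+O(h))$-good, and an item of Step 1 covers it.

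As long as the excesses are at most $b$, we may apply Theorem 5 repeatedly. We obtain a final item covering an $\eta'$-good configuration, with $\eta'-\eta\lesssim h\log(2/b)$. Some sample at Step 6 differs from this configuration by a rigid motion and an internal angle of size $O(h)$. It is offered to the station nearest to $s_j^*$. So table $j$ has accuracy $\eta'+O(h)$.

For a sufficiently large $K'\lesssim1$, all these increments add up to at most $b$. This justifies the induction, and the output has excess at most $\sqrt\varepsilon$. By Theorem 4, each of the polynomially many runs takes $\lesssim p^{12}\varepsilon^{-5/2}\log^{13}(2/\varepsilon)$ operations. □

## 5 Global Gauss-Newton-like Algorithm

Step 6 of Algorithm **GN** in [3] accepts any point that is at least as good as the result of the line search. We use this freedom and remove the stopping test.

**Algorithm GGN**

Given $x^0$, execute Steps 1–3 for $k=0,1,2,\dots$

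**Step 1.** Obtain $\bar x$ by one iteration of **GN** from $x^k$. If the selected active gradient vanishes, take $\bar x=x^k$.

**Step 2.** Compute $\hat x$ with $f(\hat x)\le f^*+q4^{-k-1}$, by Theorem 3 or Theorem 6.

**Step 3.** Let $x^{k+1}$ be whichever of $\bar x$ and $\hat x$ has the smaller value of $f$.

**Theorem 7.** *Assume the scaling (1). For every $x^0$, every $k\ge1$ and every $i$ with $f_i(x^k)=f(x^k)$, Algorithm* **GGN** *satisfies*
$$f(x^k)-f^*\le q\,4^{-k},\qquad\|\nabla f_i(x^k)\|_\infty\le4q\,2^{-k}.$$
*In particular, every limit point is a global minimizer. For $0<\varepsilon\le1$, the bound $f(x^k)\le f^*+q\varepsilon$ holds after $O(\log(2/\varepsilon))$ iterations. The total work at Step 2 until then is*
$$O(n_An_Bp^6\varepsilon^{-3})$$
*if Theorem 3 is used, and*
$$(n_An_B/\kappa)^{O(1)}\varepsilon^{-5/2}\log^{13}(2/\varepsilon)$$
*if $\kappa>0$ and Theorem 6 is used.*

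*Proof.* The first inequality follows from Steps 2 and 3, and the claim on limit points follows by continuity. The bounds on the work are geometric sums.

Each angle in $x$ turns atoms around a line that passes through an atom. For the first three angles, this holds because $A_1=0$. So every atom is within distance 1 of the line. Since $f_i(x^k)\le2q$, the distances from the partners to the line add up to at most $(1+\sqrt2)q$. By (3), the second derivative of $f_i$ along that coordinate is at most $2(1+\sqrt2)q$. For a translation it is $2q$. Applying (2) to $f_i-f^*$ along each coordinate proves the gradient bound. □

**Remark 2.** The global guarantee comes from Step 2. We make no such claim for **GN** without it.

## 6 Lower Bound

### 6.1 A Chain that Composes Placements

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Identify placements $(z,v)$ near $o=(0,e_3)$ with points near $0\in\mathbb R^5$, using $z$ and the first two components of $v$. Let $T_s$ be the transport from $o$ to $s$. Define $s\oplus u=T_su$, the placement $u$ moved by $T_s$. This operation is analytic, with $s\oplus0=s$ and $0\oplus u=u$. Therefore
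$$\Pi(u_1,\dots,u_\Lambda):=(\cdots(u_1\oplus u_2)\oplus\cdots)\oplus u_\Lambda=\sum_iu_i+O(\|u\|^2). \tag{12}$$

In this subsection, constants may depend on $\Lambda$, and we do not impose (1).

**Theorem 8.** *For every $\Lambda$ there are a chain $A$ with $\kappa>0$ and constants $c,C>0$ with the following property. Let $\mathcal U_1,\dots,\mathcal U_\Lambda\subset\mathbb R^5$ be nonempty sets of at most $Q$ vectors, all of norm at most $\delta\le cQ^{-2}$. Let $\pi^*$ be the minimum of $\|\Pi(u)\|$ over $u_i\in\mathcal U_i$. Then one can construct $B$, with $n_A\le n_B=O(Q)$, and a number $f_0$ such that, for $q=n_A$,*
$$c(\pi^*)^2\le f^*-f_0\le C(\pi^*)^2.$$

*Proof.* **The chain.** Let $\mathcal L_0$ be the $e_3$-axis. Choose lines $\mathcal L_1,\dots,\mathcal L_5$, with directions close to $e_3$, so that the six generators are linearly independent. Two tilted lines through the origin, two lines parallel to $\mathcal L_0$ and one line skew to $\mathcal L_0$, in general position, will do.

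The $p=6\Lambda+1$ axes run cyclically through $\mathcal L_0,\dots,\mathcal L_5$, starting and ending with $\mathcal L_0$. Their atoms are all distinct, and those of axes on $\mathcal L_1,\dots,\mathcal L_5$ avoid $\mathcal L_0$. Each piece consists of eight *free* atoms, followed by the two atoms of the next axis if there is one. The pieces $S_1,\dots,S_{p-1}$ form $\Lambda$ *segments* of six pieces.

Fix a point $z_j$ on axis $j$, with $z_j=0$ for axes on $\mathcal L_0$. With $n_j=10(p-j)$ and $k_p=0$, put
$$V_j(g)=n_j\|g(z_j)-z_j\|^2+4k_j\|Rv_j-v_j\|^2,$$
$$\Omega(g)=\|Re_1-e_1\|^2+\|Re_2-e_2\|^2-\|Re_3-e_3\|^2.$$
If $R$ has angle $\psi$ and unit axis $a$, then $\Omega(g)=8\nu(g)^2$, where $\nu(g)=\sin(\psi/2)\,a^Te_3$ is a component of the quaternion of $R$.

For $j=p-1,\dots,1$, we choose $k_j\ge1$ and the free atoms of $S_j$ so that, for all $g$,
$$\sum_{i\in S_j}\|g(A_i)-A_i\|^2=V_j(g)-V_{j+1}(g)+k_j\Omega(g). \tag{13}$$
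Expanding both sides, we see that it suffices to prescribe the mean and the second moment of the free atoms. The required mean does not depend on $k_j$. The required second moment is
$$k_j\,(4v_jv_j^T+I-2e_3e_3^T)$$
plus terms independent of $k_j$. The matrix in parentheses is positive definite. For large $k_j$, the required covariance is therefore positive definite, and suitable atoms exist. For $S_0$ and $S_p$, prescribe any mean and any positive definite covariance.

The admissible free atoms of a piece form a connected analytic manifold, an affine image of the orthonormal 3-frames in $\mathbb R^7$. Any four of them can be varied independently near the mean, since the other four can restore the moments. So a nonzero polynomial in at most four atoms vanishes only on a nowhere dense set of choices. We may thus assume the following.

- **(G1)** All atoms are distinct, and a pair containing a free atom has a distance different from that of every other pair.
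- **(G2)** $e_3^T(A_i\times A_l)\ne0$ whenever $A_i$ is free and $A_l$ is another atom that does not belong to an axis on $\mathcal L_0$.

**The second structure.** The elements of $\mathcal U_i$ are the *options* of segment $i$. Give them *addresses* $\alpha\in[0,\alpha_0]$, at least $\alpha_0/Q$ apart, where $\alpha_0$ is a small constant.

Let $r_0,\dots,r_5$ be the rotations around $\mathcal L_0,\dots,\mathcal L_5$. By the inverse function theorem, an option $u$ with address $\alpha$ satisfies
$$r_0(\alpha)r_1(\vartheta_1)\cdots r_5(\vartheta_5)\,o=u$$
for some angles $\vartheta_l=O(\delta)$. The six partial products are the *nominal poses* $\bar g_j$ of the pieces of the segment. Each equals $r_0(\alpha)+O(\delta)$.

For an axis on $\mathcal L_0$, put $W_j=V_j$. For the other axes, put $W_j(g)=V_j(\bar g_j^{-1}g)=V_j(\bar g_{j-1}^{-1}g)$. In both cases $W_j(g)$ depends on $g$ only through $s_j(g)$. For each option, we now choose partners $A_i'$ such that
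$$\sum_{i\in S_j}\|g(A_i)-A_i'\|^2=W_j(g)-W_{j+1}(g)+k_j\Omega(g\bar g_j^{-1})+C'\delta, \tag{14}$$
with the same constant $C'$ for all options and pieces.

Start with $A_i'=A_i$ for atoms of axes on $\mathcal L_0$, and $A_i'=\bar g_j(A_i)$ for the others. Apply (13) to $\bar g_j^{-1}g$, and note that $\Omega$ is invariant under conjugation by $r_0(\alpha)$. This shows that (14), without its last term, holds up to an affine function of $(R,t)$ with coefficients $O(\delta)$.

The free atoms span $\mathbb R^3$ affinely, so shifts of size $O(\delta)$ in their partners cancel the linear part of this function. To adjust the constant, choose numbers $a_i$ on the free atoms with $\sum a_i=0$, $\sum a_iA_i=0$ and $\sum a_i^2=1$. Further shifts $\beta a_ie_1$ add only the constant $\beta^2+O(\beta\delta)$. If $C'$ is large, some $\beta=O(\sqrt\delta)$ gives (14). Thus
$$A_i'=r_0(\alpha)A_i+O(\sqrt\delta).$$

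For $S_0$ and $S_p$, take $A_i'=A_i$. Let $B$ consist of all these partners, for all options, and put $f_0=(p-1)C'\delta$.

**The upper estimate.** Call a correspondence *natural* if it selects one option per segment and matches every $A_i$ to its $A_i'$. By (14), its sum of squared distances telescopes to
$$f_0+\sum_{i\in S_0}\|g_0(A_i)-A_i\|^2+V_1(g_1)+\sum_{j=1}^{p-1}k_j\Omega(g_j\bar g_j^{-1})+\sum_{i\in S_p}\|g_p(A_i)-A_i\|^2. \tag{15}$$
Given options $u_i$, let $s_0=0$ and $s_i=s_{i-1}\oplus u_i$. Take $g_0$ to be the identity, $g_j=T_{s_{i-1}}\bar g_j$ in segment $i$, and $g_p=T_{s_\Lambda}$. These poses are compatible, and $\Omega(T_s)=0$ for every $s$. So (15) equals $f_0+O(\|\Pi(u)\|^2)$.

**The lower estimate.** We now know that $f^*=O(\delta)$, so every residual of an optimal alignment is $O(\sqrt\delta)$. We first show that its correspondence is natural.

The points of $B$ form clusters of radius $O(\alpha_0+\sqrt\delta)$ around the atoms of $A$. Atoms carried by a common pose keep their distances. If $\alpha_0$ and $c$ are small, (G1) forces each such pair that contains a free atom to be matched to its own pair of clusters. Using several pairs through one free atom, we see that each atom is matched within its own cluster.

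Let $A_i$ and $A_l$ be as in (G2), carried by a common pose of a segment, and matched using the addresses $\alpha$ and $\alpha'$. Then
$$\|r_0(\alpha-\alpha')A_i-A_l\|^2-\|A_i-A_l\|^2=O(\sqrt\delta).$$
By (G2), the left side has nonzero derivative at $\alpha-\alpha'=0$. So $|\alpha-\alpha'|=O(\sqrt\delta)<\alpha_0/Q$, and the options agree. Adjacent poses of a segment both carry the atoms of their common axis. Hence the whole segment uses one option.

Formula (15) therefore applies, and $f^*=f_0+\eta^2$ for some $\eta\ge0$. We have $|g_0|,|g_p|=O(\eta)$. The motions $d_j=g_j\bar g_j^{-1}$ have size $O(\sqrt\delta)$ and satisfy $\nu(d_j)=O(\eta)$.

Suppose that a motion near the identity is multiplied on the right by a rotation of small angle $\psi$ around a line with direction near $e_3$. Multiplying quaternions shows that the derivative of $\nu$ with respect to $\psi$ is near $1/2$. So, if $\nu=O(\eta)$ before and after the rotation, then $\psi=O(\eta)$.

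Let $s_i'=g_{6i}\,o$. The first $d_j$ of segment $i$ is obtained from $T_{s'_{i-1}}$ by such a rotation, and each later $d_j$ of the segment is obtained in this way from $d_{j-1}$. Thus all of them equal $T_{s'_{i-1}}+O(\eta)$, and
$$s_i'=d_{6i}\,u_i=s_{i-1}'\oplus u_i+O(\eta).$$
Since $s_0'$ and $s_\Lambda'$ are $O(\eta)$, we conclude that $\pi^*\le\|\Pi(u)\|=O(\eta)$. □

### 6.2 Reduction from Satisfiability

SETH asserts that there is no $\gamma<1$ such that, for every $r$, satisfiability of $r$-CNF formulas with $N$ variables can be decided in $O(2^{\gamma N})$ operations.

**Theorem 9.** *Let $a>0$ and $0\le\sigma<5/2$. Suppose that, for rational data satisfying (1) with $\kappa>0$, an algorithm finds $x$ with $f(x)\le f^*+q\varepsilon$ in $O((\text{input length}/\kappa)^a\varepsilon^{-\sigma})$ operations. Then SETH fails for the model of computation of that algorithm. This holds even if the algorithm only handles $q=n_A$.*

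*Proof.* It suffices to treat large $r$. Constant factors may depend on $r$.

Split the variables of the formula into $15r^2$ blocks $b=(l,i)$, with $1\le l\le3r^2$ and $1\le i\le5$. After padding, each block has $n=2^{\lceil N/(15r^2)\rceil}$ possible values.

Use one segment for each set $I$ of $r$ blocks. Its options will encode the assignments to these blocks that satisfy all clauses contained in them. If there is no such assignment, the formula is unsatisfiable. Otherwise, it is satisfiable exactly when options can be selected *consistently*, so that each block has the same value in all segments.

Each block lies in the same number $d+1$ of sets $I$. Give it the weight $c_{b,I}=-d$ in one of them and $c_{b,I}=1$ in the others.

Following Behrend, write a value $t\in\{0,\dots,n-1\}$ with digits $t_0,\dots,t_{2r-1}$ in base $D=\lceil n^{1/(2r)}\rceil$, and put
$$\chi(t)=\sum_kt_k(dD)^k+(dD)^{2r}\sum_kt_k^2.$$
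Suppose that $d$ codes add up to $d\chi(t)$. There are no carries, so their digit vectors have the digit vector of $t$ as their mean, and its squared norm as their mean squared norm. Hence they all equal it. Thus $\sum_Ic_{b,I}\chi(t_{b,I})=0$ only if the values $t_{b,I}$ of block $b$ agree.

Choose an integer $M\ge n$ with $8d\max\chi\le M=O(n^{1+1/r})$. Put $\delta=M^{-4r}$, and represent the value $t$ of block $b=(l,i)$ by
$$y_b=\delta M^{-l}\chi(t).$$

Next we compensate for the nonlinearity of $\Pi$. Let $\mathbf e_1,\dots,\mathbf e_5$ be the standard basis of $\mathbb R^5$. We claim that there are polynomial maps $P_I$ into $\mathbb R^5$, depending only on the $y_b$ with $b\in I$, such that
$$P_I(y)=\sum_{b=(l,i)\in I}c_{b,I}\,y_b\,\mathbf e_i+O(\|y\|^2),\qquad\Pi\big((P_I(y))_I\big)=O(\|y\|^{r+1}). \tag{16}$$
Start with the linear parts. They cancel in (12), because the weights of each block add up to zero. Suppose that the lowest remaining degree is $k\le r$. Each term of that degree involves at most $r$ blocks, so it can be subtracted from some $P_I$. By (12), this removes the term and changes only higher degrees. Induction proves (16), with coefficients that depend only on $r$.

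Let $\mathcal U_I$ consist of the vectors $P_I(y)$ for the allowed assignments. These are at most $Q=n^r$ vectors of norm $O(\delta)=o(Q^{-2})$, so Theorem 8 applies for large $n$. Put $\Delta=\delta M^{-3r^2}$. By (16), a consistent selection has $\|\Pi(u)\|=O(\delta^{r+1})=o(\Delta)$.

For an inconsistent selection, take an inconsistent block $(l,i)$ with $l$ minimal. Let $y'$ keep the common values of the blocks with first index below $l$, and be zero elsewhere. Compare the selected vectors with the $P_I(y')$. By (12) and (16), coordinate $i$ of $\Pi(u)$ equals
$$\delta\sum_{l'\ge l}M^{-l'}J_{l'}+O(\delta^2M^{1-l})+O(\delta^{r+1}),$$
where $J_{l'}$ is the weighted sum of the codes of block $(l',i)$. The $J_{l'}$ are integers, $J_l\ne0$, and $|J_{l'}|\le M/8$. So the main term has absolute value at least $\frac34\delta M^{-l}$, while the errors are $o(\delta M^{-l})$. Hence $\|\Pi(u)\|\ge\Delta/2$.

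By Theorem 8, $f^*-f_0$ is $o(\Delta^2)$ if the formula is satisfiable, and at least $c\Delta^2/4$ otherwise.

The fixed chain may be chosen with algebraic coordinates. Each point of $B$ comes from a system of bounded size, and can be computed to $O(\log n)$ digits in time polynomial in $\log n$. On bounded sets of movements, $f$ is Lipschitz in the data near this instance, so rounding all coordinates with error $o(\Delta^2)$ preserves the gap. Scaling to (1) changes it by a constant factor, and $\kappa$ stays bounded below.

One call of the algorithm, with $\varepsilon$ a small constant multiple of $\Delta^2$, therefore decides the formula. The instance is built in $n^rN^{O(1)}$ operations, and $1/\varepsilon=O(n^{6r^2+14r+8})$. The total work is
$$N^{O(1)}\,n^{(a+1)r+\sigma(6r^2+14r+8)}.$$
Since $n=O(2^{N/(15r^2)})$, this is $O(2^{\gamma N})$ for any fixed $\gamma\in(2\sigma/5,1)$ and all large $r$. □

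## 7 Concluding Remarks

For the merit function of [3], convergence to critical points can be strengthened to convergence to global minimizers, at polynomial cost for any number of internal rotations. The exponent $5/2$ has a geometric meaning. An axis has five degrees of freedom, and it must be located within about $\sqrt\varepsilon$. Section 4 shows that essentially one pass over these placements is enough, and Section 6 shows that all five degrees of freedom can carry information.

The results have limits. The lower bound is conditional, and it concerns algorithms whose polynomial factor has a degree independent of $n_{ax}$. The upper bounds count exact operations, with no analysis of rounding. The polynomial factor in Theorem 6 is far too large for practical use, and we report no numerical experiments. Finally, if no dependence on $\kappa$ is allowed, our results place the exponent only between $5/2$ and $3$.
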